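# The data-complexity of optimizing immediate reward

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much data is needed to learn a good controller when the only prior knowledge is a class $M$ containing the true reward model. The rewards are stochastic and real-valued, and the state space and the class are arbitrary.

We show that one combinatorial quantity, the *control dimension* of $M$, determines the smallest attainable regret exactly and the data-complexity up to polynomial factors. It can be finite when neither the models nor their optimal controllers form a learnable class. With $K$ actions and dimension $d$ at scale $\gamma$, a hybrid procedure based on minimal covers reaches regret $\gamma+\eta$ from about $K^2\min(K,1/\eta)\,d/\eta^2$ examples. This bound is optimal in all three parameters simultaneously, up to logarithms.

Two consequences follow. The worst-case cost of partial feedback is quadratic in the number of actions. The same dimension also decides which classes of optimal value functions permit reinforcement learning with a bounded horizon.

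## Introduction

Learning to act in a large state space requires prior knowledge, and a basic task for theory is to say what a given piece of knowledge is worth. For classification, the VC-dimension does this. We consider the corresponding question for immediate reward learning, now usually called the stochastic contextual bandit problem. The learner sees a random state, tries one action, and observes the reward of that action alone.

Schuurmans and Greenwald (1999) compared two ways to use a class $M$ of reward models. A model-based learner estimates the true model. A direct-control learner searches among the controllers that are optimal for some model. They showed that each can waste data, and that for one state and deterministic 0-1 rewards the best strategy is a hybrid: try a *minimal cover*, a smallest set of actions that includes a successful one for every model. For many states they suggested taking a minimal cover at each state. We show below that this can fail. Two questions therefore remain.

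**Learnability:** Which classes of reward models allow a good controller to be learned?

**Data-complexity:** How many examples does this take, and what replaces the minimal cover?

Later work answers parts of these questions. Bounds in terms of the size of a controller class (Auer *et al.* 2002) or the difficulty of regression (Agarwal *et al.* 2012; Foster & Rakhlin 2020) give sufficient conditions that are not necessary. For one state, fractional covers characterize learnability (Chen *et al.* 2024; Hanneke & Wang 2025). For many states, the sharp data-complexity is known when exactly one action succeeds in each state (Hanneke *et al.* 2026a). Closest to our work, Hanneke *et al.* (2026b) characterize learnability for noise-free 0-1 rewards with between one and $\ell$ successful actions per state, with bounds whose constants depend on $\ell$. Exact accuracy thresholds are known for some supervised problems (Bressan *et al.* 2025; Aiyer *et al.* 2026). We know of no earlier published characterization for general stochastic reward models on arbitrary state spaces.

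We first define the control dimension and state the main theorem. We then give the hybrid procedure and relate its covers to the dimension. The resulting bound has unusual cubic terms, and we construct classes showing that they are necessary. Finally, we compare the procedure with the two classical approaches and extend the characterization to problems with state dynamics.

## Formulation

Let $S$ be a set of states and $A$ a set of $K<\infty$ actions. A *reward model* is a function $m:S\times A\to[0,1]$, and $m(s)$ denotes its vector of values at $s$. The learner knows a nonempty class $M$ containing the true model.

In each round a state $s$ is drawn independently from an unknown distribution $\mathrm P_S$. The learner picks an action $a$ and receives a reward in $[0,1]$, drawn from an unknown distribution with mean $m(s,a)$. To avoid questions of measurability, we let $\mathrm P_S$ have finite support. This support is unknown and may be arbitrarily large.

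A *mixed action* is a probability vector $p$ on $A$, and a *controller* $c$ maps states to mixed actions. The *regret vector* $\rho_m(s)$ has entries
$$\rho_m(s,a)=\max_b m(s,b)-m(s,a).$$
The regret of $c$ is $\mathrm E_s[c(s)\cdot\rho_m(s)]$.

**Problem: Batch reward learning.** Given $M$ and $\epsilon$, train for $n$ rounds and return a controller with expected regret at most $\epsilon$, for every $m\in M$, every $\mathrm P_S$ and all reward distributions. Let $n^*(\epsilon)$ be the least $n$ for which this is possible, or $\infty$ if there is none.

Our upper bounds depend on the actions only through a rank. Throughout, $k\ge1$ is a number such that, at every state $s$, the vectors $\{m(s):m\in M\}$ span a space of dimension at most $k$. One can always take $k=K$. If rewards are linear in known action features, $k$ can be much smaller.

For $V\subseteq M$ and $v\in\mathbb R^A$, let
$$V[s,v]=\{m\in V:\rho_m(s,a)\ge v(a)\text{ for all }a\}.$$

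**Definition (Control dimension).** Let $\gamma\ge0$. A class $V$ *$\gamma$-shatters* the empty sequence if $V\neq\emptyset$. It $\gamma$-shatters $(s_1,\dots,s_d)$ if for every mixed action $p$ there is a vector $v$ such that $p\cdot v>\gamma$ and $V[s_1,v]$ $\gamma$-shatters $(s_2,\dots,s_d)$. The *control dimension* $d_\gamma$ is the supremum of the lengths of the sequences that $M$ $\gamma$-shatters.

Thus an adversary announces the states in advance. At each one it must concede enough about the model to prove that the proposed action has regret above $\gamma$, and it need concede nothing else. For two actions with complementary 0-1 rewards and $\gamma<1/2$, $d_\gamma$ is the VC-dimension. The definition combines the fixed state sequence of Hanneke *et al.* (2024) with the game against mixed actions of Raman, Subedi, and Tewari (2023). It uses lower bounds on regret in place of labels.

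Three facts follow by induction on the length. If $V$ shatters a sequence, then $V$ is nonempty, every superset of $V$ shatters the sequence, and $V$ shatters each of its subsequences. Also, $d_\gamma$ is nonincreasing in $\gamma$, and $d_1=0$.

**Theorem.**

(a) For every class $M$ and all $0<\eta\le\epsilon\le1$,
$$\eta^2\,d_{\epsilon+\eta}\;\le\;n^*(\epsilon)\;\le\;\tilde O\!\left(\frac{k^2\min(k,1/\eta)\,(d_{\epsilon-\eta}+1)}{\eta^2}\right).$$

(b) Let $\gamma^*=\inf\{\gamma\ge 0:d_\gamma<\infty\}$. Then $n^*(\epsilon)$ is finite for $\epsilon>\gamma^*$ and infinite for $\epsilon<\gamma^*$. In particular, $M$ is learnable to every accuracy if and only if $d_\gamma<\infty$ for all $\gamma>0$.

(c) For all sufficiently large $K$, all integers $d\ge1$ and all $0<\eta\le1/32$, there is a class with $K$ actions and $d_{1/8}\le d$ for which
$$n^*(1/8+\eta)=\Omega\!\left(\frac{K^2\min(K,1/\eta)\,d}{\eta^2\ln K}\right).$$

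All constants are absolute, and $\tilde O(x)$ hides factors polylogarithmic in $x$. We will use the standard fact that, for $\eta\le1$, any subset of the unit ball of a $D$-dimensional normed space contains an $\eta$-net of at most $(3/\eta)^D$ points.

## Hybrid learning

We take the minimal cover over a whole sample of states at once. A *plan* for $s_1,\dots,s_n$ is a sequence $(p_1,\dots,p_n)$ of mixed actions. A set of plans is a *$\beta$-cover* if, for every $m\in M$, it contains a plan with
$$\frac1n\sum_{t=1}^n p_t\cdot\rho_m(s_t)\le\beta .$$
Fix a smallest $\beta$-cover for each sequence. Let $N_\beta(n)\le K^n$ be the largest size of these covers over sequences of length $n$. For one state, 0-1 rewards and $\beta=0$, this is the cover of Schuurmans and Greenwald.

To evaluate plans we use the usual linear bandit estimator (Dani, Hayes, & Kakade 2008). Choose a basis for the span of $\{m(s):m\in M\}$, and let $\phi(s,a)$ list the entries of the basis vectors at $a$. Put $\phi(s,p)=\sum_a p(a)\phi(s,a)$. For each model, $p\cdot m(s)$ is then a linear function of $\phi(s,p)$.

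By the theorem of Kiefer and Wolfowitz (1960), there is a mixed action $q_s$ such that $\Sigma_s=\sum_a q_s(a)\phi(s,a)\phi(s,a)^\top$ is invertible and $\phi(s,a)^\top\Sigma_s^{-1}\phi(s,a)\le k$ for all $a$. Given an example $\langle s_t,a_t,r_t\rangle$ with $a_t\sim q_{s_t}$, set
$$g_t(p)=r_t\,\phi(s_t,p)^\top\Sigma_{s_t}^{-1}\phi(s_t,a_t).$$
(If the span is $\{0\}$, set $g_t=0$.) Conditionally on $s_t$,
$$\mathrm E\,g_t(p)=p\cdot m(s_t),\qquad \mathrm E\,g_t(p)^2\le k,\qquad |g_t(p)|\le k. \tag{1}$$

**Procedure: Cover-learn.** For $n$ rounds, observe $s_t$ and draw $a_t$ from $q_{s_t}$. Draw $\tau$ uniformly from $\{1,\dots,n\}$, and put $\alpha=\sqrt{\ln N_\beta(n)/(kn)}$. Return the controller that acts at a state $s$ as follows.

1. Replace $s_\tau$ by $s$, and take the smallest $\beta$-cover of the resulting sequence.
2. Give each plan in the cover a weight proportional to $\exp\big(\alpha\sum_{t<\tau}g_t(p_t)\big)$.
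3. Play the weighted average of the mixed actions $p_\tau$.

**Proposition 1.** Cover-learn has expected regret at most $\beta+2\sqrt{k\ln N_\beta(n)/n}$.

(Proof) Write $N=N_\beta(n)$. We may assume $k\ln N\le n$, since otherwise the bound exceeds 1. Thus $\alpha k\le1$.

The returned controller does not depend on example $\tau$, so we may use $s_\tau$ as the test state. The expected regret therefore equals $\frac1n\mathrm E\sum_t\bar p_t\cdot\rho_m(s_t)$, where $\bar p_t$ is the weighted average at position $t$ over the cover of the unmodified sequence.

Condition on the states, and let $(p_t^*)$ be a plan in the cover with average regret at most $\beta$. If $N=1$ we are done. Otherwise let $w_t$ be the normalized weights at position $t$. Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to the growth of the total weight. This gives the exponential weights inequality (Auer *et al.* 2002)
$$\alpha\sum_t g_t(p_t^*)-\ln N\le\alpha\sum_t g_t(\bar p_t)+\alpha^2\sum_t\sum_{\text{plans }p}w_t(p)\,g_t(p_t)^2 .$$
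Taking expectations and using (1),
$$\mathrm E\sum_t(p_t^*-\bar p_t)\cdot m(s_t)\le\frac{\ln N}\alpha+\alpha kn=2\sqrt{kn\ln N}.\qquad\blacksquare$$

Conversely, every successful learner yields small covers. The proof lists the learner's possible outputs, as in (Hopkins *et al.* 2022).

**Proposition 2 (Near-optimality).** For $\epsilon,\eta\in(0,1]$ and all $n\ge1$,
$$\ln N_{\epsilon+3\eta}(n)\le n^*(\epsilon)+O(\ln(2kn/\eta)).$$
Hence, for every class, Cover-learn reaches regret $\epsilon+4\eta$ from $\tilde O(k(n^*(\epsilon)+1)/\eta^2)$ examples.

(Proof) Suppose $n_0=n^*(\epsilon)$ is finite. Fix $s_1,\dots,s_n$, and run an optimal learner on their empirical distribution with Bernoulli rewards. Call its internal randomness together with its training states a *seed*. The distribution of the seed does not depend on the model. Each seed determines at most $2^{n_0}$ possible output plans, one for each reward sequence.

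Fix a model. By Markov's inequality, with probability at least $\eta/(\epsilon+\eta)\ge\eta/2$ one of the seed's plans has regret at most $\epsilon+\eta$.

Choose at most $(3/\eta)^{kn}$ models that form an $\eta$-net of $M$ in the maximum norm on these states. Draw $\lfloor(2kn/\eta)\ln(3/\eta)\rfloor+1$ independent seeds. By a union bound, with positive probability every model in the net has such a plan under some seed. Moving from a model to its net point changes regrets by at most $2\eta$. The plans of these seeds therefore form an $(\epsilon+3\eta)$-cover. The second claim follows from Proposition 1. $\blacksquare$

## Covers and dimension

We now bound the size of covers by the dimension. Fix $\gamma$ with $d=d_\gamma<\infty$, and fix $s_1,\dots,s_n$. Let $\Phi_t(V)$ count the sets $I\subseteq\{t,\dots,n\}$ for which $V$ $\gamma$-shatters $(s_i)_{i\in I}$. For nonempty $V\subseteq M$,
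$$1\le\Phi_{t+1}(V)\le\Phi_t(V)\le(n+1)^d .$$
Counting shattered sets is a known way to bound mistakes (Alon *et al.* 2021; Hanneke *et al.* 2024; 2026b). Here we let each shattered set nominate a mixed action, and then combine the nominations geometrically. This preserves the scale $\gamma$ at a cost polynomial in $k$.

The *panel* of $(V,t)$ has one mixed action $p_I$ for each $I\subseteq\{t+1,\dots,n\}$ that $V$ shatters. If $V$ also shatters $\{t\}\cup I$, we say that $I$ *extends*, and we choose $p_I$ arbitrarily. Otherwise the definition supplies a $p_I$ such that $V[s_t,v]$ does not shatter $I$ whenever $p_I\cdot v>\gamma$. Let $\kappa(v)$ be the fraction of the panel with $p_I\cdot v>\gamma$.

**Lemma.** For nonempty $V$ and every $v$,
$$\Phi_{t+1}(V[s_t,v])\le(1-\kappa(v)/2)\,\Phi_t(V).$$

(Proof) Let $Z=\Phi_{t+1}(V)$, and let $Z'$ be the number of sets that extend. Then $\Phi_t(V)=Z+Z'\le2Z$. At least $\kappa(v)Z-Z'$ sets have $p_I\cdot v>\gamma$ and do not extend, and $V[s_t,v]$ shatters none of them. So
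$$\Phi_{t+1}(V[s_t,v])\le Z+Z'-\kappa(v)Z\le(1-\kappa(v)/2)\,\Phi_t(V).\qquad\blacksquare$$

Next we discretize. For $0<\eta\le1$, let $U_s\subseteq\{m(s):m\in M\}$ be an $\eta$-net in the maximum norm with $|U_s|\le(3/\eta)^k$. For $u\in U_s$, put
$$v_u(a)=\max_b u(b)-u(a)-2\eta .$$
If $u$ is within $\eta$ of $m(s)$, then
$$\rho_m(s,a)-4\eta\le v_u(a)\le\rho_m(s,a)\quad\text{for all }a. \tag{2}$$
Since $v_u\le1$, the average $\bar p$ of a panel satisfies
$$\bar p\cdot v_u\le\gamma+\kappa(v_u). \tag{3}$$

**Proposition 3.** For $0<\eta\le1$,
$$\ln N_{\gamma+5\eta}(n)\le2\min(k+1,1/\eta)\;d_\gamma\,\ln(n+1)\,\ln\!\big(1+n(3/\eta)^k\big).$$

(Proof) Let $\lambda=\max(\eta,1/(k+1))$. For nonempty $V$ we first find a mixed action $p(V,t)$ such that, for all $u\in U_{s_t}$,
$$p(V,t)\cdot v_u>\gamma+\eta\quad\Longrightarrow\quad\kappa(v_u)\ge\lambda. \tag{4}$$

If $\lambda=\eta$, the panel average works by (3).

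Otherwise we use the centerpoint theorem (Rado 1946). It states that the convex hull of a finite multiset in dimension at most $k$ contains a point $z$ such that every closed halfspace containing $z$ contains at least a $1/(k+1)$ fraction of the multiset. Apply it to the points $\phi(s_t,p_I)$, and let $p(V,t)$ be a mixture of the panel with $\phi(s_t,p(V,t))=z$. The quantity $p\cdot v_u$ is an affine function of $\phi(s_t,p)$. So at least a $1/(k+1)$ fraction of the panel has $p_I\cdot v_u\ge p(V,t)\cdot v_u$. This proves (4).

We now describe plans by short lists of corrections, in the manner of (Ben-David, Pál, & Shalev-Shwartz 2009). A list consists of pairs $(t,u)$ with distinct $t$ and $u\in U_{s_t}$. To decode it, start with $V=M$ and process $t=1,\dots,n$:

- If some $(t,u)$ is listed, play an action that maximizes $u$, and replace $V$ by $V[s_t,v_u]$.
- Otherwise play $p(V,t)$.

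Discard any list that makes $V$ empty.

Given $m\in M$, build a list while decoding it. At position $t$, let $u$ be a net point nearest to $m(s_t)$, and list $(t,u)$ exactly when $p(V,t)\cdot v_u>\gamma+\eta$. By (2), $m$ stays in $V$. The regret is at most $2\eta$ at listed positions and at most $\gamma+5\eta$ at all others.

The quantity $\Phi_t(V)$ starts at no more than $(n+1)^d$, never increases, and stays at least 1. By (4) and the Lemma, each correction multiplies it by at most $e^{-\lambda/2}$. The list therefore has at most $B=(2d/\lambda)\ln(n+1)$ entries. There are at most $(1+n(3/\eta)^k)^B$ such lists, and their plans form a $(\gamma+5\eta)$-cover. $\blacksquare$

For the lower bound we must allow for rewards at one state revealing information about other states. The argument handles this by using only that each Bernoulli reward is one bit.

**Proposition 4.** If $M$ $\gamma$-shatters a sequence of length $d\ge1$, then every learner using $n$ examples has worst-case expected regret at least $\gamma-\sqrt{n\ln2/(2d)}$.

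(Proof) Suppose $V$ shatters $(s_i,\dots,s_d)$. Consider the vectors $v$ for which $V[s_i,v]$ shatters the rest of the sequence. Their entries are at most 1, because this subclass is nonempty. Negative entries can be raised to 0 without changing the subclass. So we may restrict attention to $v\in[0,1]^A$.

The open sets $\{p:p\cdot v>\gamma\}$ cover the simplex, so finitely many of them do. By the minimax theorem, some distribution on the corresponding vectors has $\mathrm E\,v(a)\ge\gamma$ for every $a$.

Starting from $V=M$, draw $v_1,\dots,v_d$ in turn from these distributions, replacing $V$ by $V[s_i,v_i]$ each time. Let $m$ be a fixed member of the final class. Let $\mathrm P_S$ be the empirical distribution of the sequence, and let rewards be Bernoulli.

For a fixed controller $c$, put $Y_c=\sum_i(\gamma-c(s_i)\cdot v_i)$. The regret of $c$ is at least $\gamma-Y_c/d$. Each summand lies in an interval of length 1 and has conditional mean at most 0 given the earlier draws. Hoeffding's lemma gives $\mathrm E\,e^{xY_c}\le e^{x^2d/8}$ for $x\ge0$. Consequently, for any $N$ fixed controllers, $\mathrm E\max_cY_c\le\sqrt{d\ln N/2}$.

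The learner's seed is independent of $v_1,\dots,v_d$. Given the seed, the output is one of at most $2^n$ fixed controllers. Take $N=2^n$. $\blacksquare$

**Proof of parts (a) and (b).** Proposition 4 with $\gamma=\epsilon+\eta$ gives the lower bound in (a). For the upper bound, apply Proposition 3 with $\gamma=\epsilon-\eta$ and with $\eta/10$ in place of $\eta$. For $\beta=\epsilon-\eta/2$ this gives
$$\ln N_\beta(n)=O\big(k\min(k,1/\eta)\,d_{\epsilon-\eta}\ln^2(2n/\eta)\big).$$
By Proposition 1 it suffices that $n\ge16k\ln N_\beta(n)/\eta^2$, which holds for some $n$ of the stated order. Part (b) follows from the upper bound and Proposition 4, since $d_\gamma$ is finite above $\gamma^*$ and infinite below it. $\blacksquare$

## Sharpness

The upper bound is a product of three costs. There are about $d\min(k,1/\eta)$ corrections. Each takes about $k$ bits to describe, and each bit takes about $k/\eta^2$ examples to learn. We now prove part (c) by constructing a class that incurs all three costs.

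In this class the good actions are listed in secret tables. The reward vector at each state encodes one table, but a random shift hides the table from a learner who sees only one entry. In the shattering game, however, a suitable mixed action forces the adversary to disclose whichever table will be needed next.

**Parameters.** Let $J$ be the largest number of the form $2^\mu-1$ with $J\le\min(K/10,\,1/(32\eta))$. Let $L$ be the largest multiple of $J$ with $5L\le K$. Then $J=\Omega(\min(K,1/\eta))$ and $L\ge K/10\ge J$. Put $h=\lfloor L/(64\ln L)\rfloor$, and take $K$ large enough that $h\ge2$. Write $[L]=\{1,\dots,L\}$.

Identify $[J]$ with the nonzero vectors of $\mathbb F_2^\mu$, and split $[L]$ into $J$ equal groups indexed by these vectors. For $i\in[J]$, let $G_i$ be the union of the groups $g$ with $\langle g,i\rangle=1$. Then:

- $|G_i|=L(J+1)/(2J)\ge L/2$.
- $|G_i\cap G_j|=|G_j|/2$ for $i\ne j$.
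- Each $x\in[L]$ lies in exactly $(J+1)/2$ of the sets $G_i$.

A *table* is an element $\theta\in[L]^h$. Give each table a word $w_\theta\in\mathbb Z_4^L$ so that the following holds.

$(\ast)$ For all $\theta\ne\theta'$, $e\in\mathbb Z_4$ and $i\in[J]$, the equality $w_\theta(x)=w_{\theta'}(x)+e$ holds for at most half of the $x\in G_i$.

Such words exist. By Hoeffding's inequality, uniformly random words violate $(\ast)$ with probability at most $4JL^{2h}e^{-L/16}\le L^{3h}e^{-L/16}<1$.

**The class.** The states are divided into *cells* $(b,j,z)\in[d]\times[J]\times[h]$, each containing infinitely many states. We call $b$ the *block* of the cell. There are $L$ *answer* actions, indexed by $[L]$, and $4L$ *code* actions $(x,y)\in[L]\times\mathbb Z_4$. Any remaining actions always pay 0.

A model chooses a table $\theta_{b,j}$ for each pair $(b,j)$. Separately at each state, it also chooses an arbitrary index $i\in[J]$ and shift $e\in\mathbb Z_4$. At a state in cell $(b,j,z)$ the rewards are as follows.

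- The *right answer* $\theta_{b,j}(z)$ has mean reward $7/8$. The other answers have mean reward $7/8-4\eta$.
- The code action $(x,y)$ pays 0 if $x\in G_i$ and $y=w_{\theta_{b,i}}(x)+e$. Otherwise it pays 1.

The best reward at every state is 1.

**Proposition 5.** This class has $d_{1/8}\le d$ and $n^*(1/8+\eta)>dJhL/(320\eta^2)$. Hence part (c) holds.

(Proof) *Dimension.* Any sequence of $d+1$ states has a subsequence $(s,s')$ within one block $b$. It suffices to show that this pair is not $1/8$-shattered. Let $s'$ lie in cell $(b,j,z)$.

At $s$, propose the uniform distribution $p$ on the code actions $G_j\times\mathbb Z_4$. Suppose $p\cdot v>1/8$ and $M[s,v]\ne\emptyset$. Then $v\le1$, so $v$ is positive on more than $|G_j|/2$ of these actions. All of those actions pay 0 at $s$ in every model of $M[s,v]$.

In a model with index $i$ at $s$, the code actions that pay 0 have distinct positions $x\in G_i$. So $|G_i\cap G_j|>|G_j|/2$, which forces $i=j$. Moreover, any two models in $M[s,v]$ have shifted words that agree on more than half of $G_j$. By $(\ast)$ they have the same table $\theta_{b,j}$.

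At $s'$ the answer $\theta_{b,j}(z)$ therefore has regret exactly $1/8$ throughout $M[s,v]$. So $M[s,v]$ does not shatter $(s')$.

*Data-complexity.* Let $W=dJh$ be the number of cells, and let $n\le WL/(320\eta^2)$. Take $\mathrm P_S$ uniform on equally many states from each cell. Choose all tables, indices and shifts independently and uniformly, and use Bernoulli rewards.

With enough states per cell, the $n$ training states and the test state are distinct except with arbitrarily small probability. Up to an arbitrarily small error in expected regret, we may therefore analyze the experiment in which the index and shift are drawn afresh in every round.

In that experiment, whatever the tables and the past, each code action pays 0 with probability
$$\frac{J+1}{2J}\cdot\frac14=\frac18+\frac1{8J}\ge\frac18+4\eta .$$
So code actions carry no information about the tables. Also, every action other than the right answer has expected regret at least $1/8+4\eta$.

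The right answers of the cells are independent and uniform, so the standard bandit argument applies (Auer *et al.* 2002). Fix a cell and condition on the right answers of the other cells. Consider a reference experiment in which all answers in this cell have mean $7/8-4\eta$. Let $n_a$ be the expected number of times answer $a$ is tried in this cell in the reference experiment. Then $\sum_an_a\le n/W$.

The Kullback–Leibler divergence from the reference experiment to the one with right answer $a$ is at most $n_a(4\eta)^2/(7/64)\le160\eta^2n_a$. By Pinsker's and Jensen's inequalities, the learner plays the right answer at a test state in this cell with probability at most
$$\frac1L+\frac1L\sum_a\sqrt{80\eta^2n_a}\;\le\;\frac1L+\sqrt{\frac{80\eta^2n}{WL}}\;\le\;\frac1L+\frac12\;\le\;\frac23 .$$
Its expected regret is thus at least $1/8+4\eta/3$, which exceeds $1/8+\eta$. $\blacksquare$

## Comparison

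We first compare reward learning with supervised learning. Under *complete feedback*, the learner receives a reward for every action in each round. Let $n^{\rm full}(\epsilon)$ be the resulting data-complexity. In multiclass classification, partial feedback costs a factor of about $K$ (Daniely *et al.* 2011). For general reward models the factor is about $K^2$.

**Proposition 6.** For every class and all $\epsilon,\eta\in(0,1]$,
$$n^*(\epsilon+\eta)=\tilde O\big(K^2(n^{\rm full}(\epsilon)+1)/\eta^2\big).$$
For all large $K$ and all $d\ge1$, some class has $n^{\rm full}(9/64)\le64d$ and $n^*(10/64)=\Omega(K^2d/\ln K)$.

(Proof) With complete feedback, a seed in the proof of Proposition 2 determines at most $2^{Kn_0}$ plans. That proof, together with Proposition 1, gives the upper bound.

For the example, take $\eta=1/32$ in Proposition 5, so that $J=1$. By $(\ast)$, one complete example reveals the only table of its block. After $n$ examples, the test state lies in an unseen block with probability at most $d/n$. Playing the right answer in the blocks already seen gives regret at most $1/8+d/n$. $\blacksquare$

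Next we turn to the two classical approaches. If a class of controllers contains an optimal controller for every model, its restrictions to a sample form a 0-cover. Likewise, the optimal controllers for an $\eta$-net of $M$ on the sample form a $2\eta$-cover. Because Cover-learn uses the smallest cover, Proposition 1 recovers the usual direct-control and model-based bounds for stochastic rewards together.

The control dimension can be finite when both of those bounds are vacuous. Schuurmans and Greenwald mention sensors that report an unknown monotone function of the true error. As a simple version, let $S$ be the unit ball of an infinite-dimensional Hilbert space, let $A=\{-1,1\}$, and let
$$m(s,a)=f_s(a\langle w,s\rangle).$$
Here $\|w\|\le1$, and each $f_s$ is an arbitrary nondecreasing 1-Lipschitz function into $[0,1]$. Rewards at unseen states cannot be predicted, and the optimal controllers have infinite VC-dimension.

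Yet if $s_1,\dots,s_d$ is $\gamma$-shattered, then for every choice of signs $a_i$, some $w$ satisfies $-2a_i\langle w,s_i\rangle>\gamma$ for all $i$. Hence $\|\sum_ia_is_i\|>d\gamma/2$ for all signs. The mean square of this norm over random signs is at most $d$. So $d_\gamma\le4/\gamma^2$.

Finally, covers cannot be chosen one state at a time. Suppose that at each of infinitely many states the possible reward vectors are the columns of the following matrix.

| | $u_1$ | $u_2$ | $u_3$ | $u_4$ | $u_5$ | $u_6$ |
|---|---|---|---|---|---|---|
| $a_1$ | 1 | 1 | 1 | 0 | 0 | 0 |
| $a_2$ | 0 | 0 | 0 | 1 | 1 | 1 |
| $a_3$ | 1 | 0 | 0 | 1 | 0 | 0 |
| $a_4$ | 0 | 1 | 0 | 0 | 1 | 0 |
| $a_5$ | 0 | 0 | 1 | 0 | 0 | 1 |

A model chooses between $a_1$ and $a_2$ freely at each state, but makes the same choice among $a_3,a_4,a_5$ everywhere. The unique smallest cover at each state is $\{a_1,a_2\}$. A learner confined to these actions has worst-case regret at least $1/2$ at every sample size. On the other hand, three constant plans form a 0-cover of every sample.

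## State dynamics

The characterization persists when actions affect later states. Consider episodic worlds with finitely supported start and transition distributions. Every episode ends within $H$ steps and has total reward in $[0,1]$. The only prior knowledge is that the optimal action-value function $Q^*$ agrees with some $m\in M$ on the reachable states.

**Proposition 7.** If $d_\gamma<\infty$ and $0<\eta\le1$, then a controller with expected suboptimality at most $H\gamma+\eta$ can be learned from a number of episodes polynomial in $d_\gamma$, $H$, $K^H$ and $1/\eta$. For each $H\ge1$, these worlds are learnable to every accuracy if and only if $\gamma^*=0$.

(Proof) Necessity follows from part (b), since one-step episodes are allowed.

For the upper bound, run an episode with uniformly random actions and select a uniformly random step in $\{1,\dots,H\}$. Let $\nu$ be the distribution of the state at that step, using the start state if the episode has already ended. Draw $s_1,\dots,s_n$ independently from $\nu$. Use nets $U_s$ of radius $\eta'=\eta/(4H+2)$.

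For each $\tau\le n$ and each choice of $u_t\in U_{s_t}$ for $t<\tau$, let
$$V=M[s_1,v_{u_1}]\cdots[s_{\tau-1},v_{u_{\tau-1}}].$$
If $V\ne\emptyset$, define a candidate controller: at state $s$, it puts $s$ in position $\tau$ and plays the average of the panel of $(V,\tau)$. There are at most $N=n(3/\eta')^{Kn}$ candidates.

Let $c_\tau$ be the candidate in which each $u_t$ is nearest to $m(s_t)$. Let $\kappa_\tau(s)$ be $\kappa(v_u)$ for its panel at $s$, where $u$ is nearest to $m(s)$. By (2) and (3),
$$c_\tau(s)\cdot\rho_m(s)\le\gamma+4\eta'+\kappa_\tau(s).$$
The Lemma gives $\sum_t\kappa_t(s_t)\le2d_\gamma\ln(n+1)$ on every sample. The function $\kappa_\tau$ does not depend on $s_\tau$. So for uniform $\tau$ and a fresh $s\sim\nu$, we have $\mathrm E\,\kappa_\tau(s)\le2d_\gamma\ln(n+1)/n$.

The suboptimality of a controller $c$ equals the expected sum of $c(s)\cdot\rho_m(s)$ along its own episode (Kakade & Langford 2002). Its expected number of visits to $s$ is at most $HK^H\nu(s)$. The best candidate therefore has expected suboptimality at most
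$$H(\gamma+4\eta')+2HK^Hd_\gamma\ln(n+1)/n .$$
Choose $n$ so that the last term is at most $\eta'$.

Importance weighting of a fresh uniformly random episode gives an unbiased estimate in $[0,K^H]$ of every candidate's value, as in (Kearns, Mansour, & Ng 2000). By Hoeffding's inequality, $O(K^{2H}\ln(2N)/\eta'^2)$ such episodes suffice to select a candidate within $\eta'$ of the best in expectation. The total suboptimality is at most $H\gamma+\eta$. $\blacksquare$

## Conclusions

The minimal cover remains the right basis for hybrid learning with many states and stochastic rewards, provided it is taken over a whole sample. Its growth is governed by the control dimension. This dimension gives the exact limit on attainable regret for every class of reward models. It also gives an upper bound on data-complexity that is optimal in the worst case, up to logarithms.

**Future work.** For an individual class, the two sides of part (a) differ by a polynomial factor and an arbitrarily small change of scale. Part (c) shows that closing this gap requires more information than the rank and the dimension at one scale. Cover-learn is not computationally efficient, and it would be useful to know which classes have covers that can be searched quickly. Finally, Proposition 7 is exponential in the horizon, and we have not determined when that dependence can be made polynomial.
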